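# Near-Dominance of Discriminative Posteriors in Mixture Classifiers with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative classifier can be trained with the standard posterior or with a discriminative posterior, which uses only the conditional likelihood of the labels. We bound how much the standard posterior can gain in mixture models with a Dirichlet process prior, or with a prior of geometric or Poisson type on the number of components. The component family and the $n$ covariates are arbitrary. The labels are independent, with class probabilities bounded away from zero. The error of a posterior is the total squared error of the class probabilities it samples, at the observed covariates.

If the standard posterior has expected error $R$, then a discriminative posterior with any fixed likelihood exponent $A<1$ has expected error $O(\Lambda(R+1)\log^2 n)$, where $\Lambda$ is the description length of a single component. The dependence on $\Lambda$ is optimal, and no comparable converse holds. For $A=1$ the same bound holds for sequential prediction. For the $A=1$ posterior itself it holds in finite mixtures, with one more factor, the metric entropy per component.

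## 1 Introduction

Puolamäki, Salojärvi, Savia and Kaski [1] asked which posterior should be used when a model of $p(x,c)$ serves only to predict the class $c$ from $x$. Their first three axioms lead to the prior multiplied by a power $A$ of the conditional likelihood. A fourth selects $A=1$, the supervised posterior of [2]. The argument for this posterior is asymptotic and concerns incorrect models [1, 3]. It leaves open how much is lost, at a finite sample size, by discarding the information in $x$.

For a correct model of fixed dimension, generative training is more efficient [4, 5]. Naive Bayes can approach its limiting error with a sample that is logarithmic in the number of features, where logistic regression may need a linear one [6, 7]. One might therefore expect a very large advantage in mixtures of unknown size. Such models can be made nearly correct, and the covariates alone may reveal a number of components that grows polynomially with the sample.

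Joint mixtures have long been used for regression [8]. Wade et al. [9] observed that the covariates can force too many clusters and thereby harm prediction; see also the survey [10]. Norets and Pati [11] proved near-minimax rates for conditionally trained normal mixtures over smoothness classes. We know of no result that compares the two posteriors on every individual problem, or for general components.

We give such a comparison for noisy labels. Measured by the error of posterior samples at the observed covariates, the advantage of the standard posterior is limited by the complexity of one component and by logarithms of $n$. The number of components in the data does not enter. Nothing is assumed about the distribution of the covariates, and the model may be correct or incorrect.

The main step is an inequality that holds for every data set. It bounds everything the standard posterior has learned, including what it has learned about $x$, by its remaining uncertainty about the class log-odds. The passage from this inequality to risk bounds uses the known information-complexity arguments of [12, 13].

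## 2 Theory

### 2.1 Mixtures of Unknown Size

Let $D=\{(x_i,c_i)\}_{i=1}^n$, where $n\ge2$ and $c_i\in\{1,\dots,m\}$, $m\geq2$. The model is

$$p(x,c|\theta)=\sum_j\pi_j\,p(x|\phi_j)\,\psi_j(c). \tag{1}$$

Under the prior $\Pi$, the components $\zeta_j=(\phi_j,\psi_j)$ are i.i.d. and independent of the weights. The law $H$ of $\phi_j$ is arbitrary. Independently of $\phi_j$, the vector $\psi_j$ is either Dirichlet$(\beta,\dots,\beta)$ (*soft labels*) or uniform on the vertices of the simplex (*hard labels*). These correspond to the two mixture classifiers in [1]. The weights have one of two priors.

- **Finite mixture** [14]. The number of components $K$ has law $\rho$, and $\pi|K\sim\text{Dirichlet}(\gamma,\dots,\gamma)$. For some constant $b$ and all $k$, we require $\rho(1)\ge1/b$, $\rho(k+1)\ge\rho(k)/(bk)$ and $\rho(k)\le be^{-k/b}$. Geometric and shifted Poisson laws qualify.
- **Dirichlet process** [15] with concentration $\alpha$.

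Write $L(\theta)=\prod_ip(x_i,c_i|\theta)$, $Z=\int L\,d\Pi$ and $q_i(\theta)=p(c_i|x_i,\theta)$. We assume $0<p(x_i|\phi)<\infty$ and $Z<\infty$. The standard and discriminative posteriors are

$$\Pi(d\theta|D)=Z^{-1}L(\theta)\,\Pi(d\theta),\qquad \Pi_A(d\theta|D)\propto\prod_iq_i(\theta)^A\,\Pi(d\theta).$$

The *description length* of one component is $\log n$ plus its worst logarithmic Occam factor:

$$\Lambda=\log n+\max_{J\subseteq\{1,\dots,n\}}\log\frac{\sup_\phi\prod_{i\in J}p(x_i|\phi)}{\int\prod_{i\in J}p(x_i|\phi)\,H(d\phi)}. \tag{2}$$

An *entropy per component* is a number $\Gamma\ge1$ with the following property. For each $k$, the $k$-component mixtures can be partitioned into at most $e^{k\Gamma}$ measurable cells, on each of which every $p(c|x_i,\theta)$ varies by at most $1/n$. For the $d$-parameter families in Section 3.1, both $\Lambda$ and $\Gamma$ are at most of order $d$ times a logarithm.

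The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $m,\alpha,\beta,\gamma,b$, and on the noise level $\epsilon$ when one is assumed. It never depends on $n$, the covariates, $H$ or the component family.

### 2.2 The Standard Posterior Cannot Gain Much

Fix the covariates, and let the labels be independent with $c_i\sim\eta_i$. Define

$$e(\theta)=\sum_i\|p(\cdot|x_i,\theta)-\eta_i\|_2^2,\qquad R=\mathrm E\!\int e\,d\Pi(\cdot|D),\qquad R_A=\mathrm E\!\int e\,d\Pi_A(\cdot|D).$$

Let $\hat p_i$ be the mean of $p(\cdot|x_i,\theta)$ under $\Pi_1$ given the first $i-1$ observations. The error of sequential prediction is $R_{\rm seq}=\sum_i\mathrm E\,\mathrm{KL}(\eta_i\|\hat p_i)$.

**Theorem 2.1** *Assume that $\Lambda<\infty$ and that $\eta_i(c)\ge\epsilon>0$ for all $i$ and $c$. Put $B=\Lambda(R+1)\log^2n$. With soft or hard labels, the following hold.*

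*(a) For both priors, $R_{\rm seq}\le CB$.*

*(b) For both priors and $0<A<1$, $R_A\le CB/\min\{A,1-A\}$.*

*(c) For finite mixtures, $R_1\le C\,\Gamma B$.*

Consider, for instance, finite mixtures with $\Lambda$ and $\Gamma$ polylogarithmic in $n$. On any sequence of such problems where $R/n=O(n^{-a})$ with $a\le1$, the discriminative posterior of [1] attains the same rate up to logarithms.

The theorem rests on a statement in which the labels are not random. Let $\ell_i=\log\{q_i/(1-q_i)\}$, and define the *label uncertainty* of the standard posterior by

$$S(D)=\sum_i\inf_{\lambda\in\mathbb R}\mathrm E\left[\min\{1,(\ell_i-\lambda)^2\}\,\middle|\,D\right].$$

This is a truncated sum of posterior variances, related to the functional variance of [16]. Let $T$ be the number of components to which observations are allocated, and let $I(D)=\mathrm{KL}(\Pi(\cdot|D)\|\Pi)$.

**Theorem 2.2** *For every model of Section 2.1 and every data set,*

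$$\mathrm E[T|D]\le C\,(S(D)+1)\log^2n,\qquad I(D)\le C\Lambda\,(S(D)+1)\log^2n. \tag{3}$$

We first prove Theorem 2.2 and then deduce Theorem 2.1.

### 2.3 Every Component Costs Label Uncertainty

The proof studies the matrix of responsibilities of the components for the observations. If its effective rank is small, most components can be removed at little cost in likelihood, and the posterior prefers the smaller mixture. If its effective rank is large, the weights of each class fluctuate in many directions that change the log-odds.

The *effective rank* of a matrix $G$ with singular values $\sigma_l$ is

$$r(G)=\sum_l\min\{\sigma_l^2,1\}=\min_{G=G_1+G_2}\left(\operatorname{rank}G_1+\|G_2\|_F^2\right). \tag{4}$$

The second equality is the Eckart–Young theorem.

**Unnormalized weights.** Given $\theta$, draw $W\sim\text{Gamma}(a+n,1)$, where $a=\gamma K$ for a finite mixture and $a=\alpha$ for the Dirichlet process. Put $w_j=W\pi_j$.

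With shape $a$ in place of $a+n$, the $w_j$ would a priori be independent Gamma$(\gamma,1)$ variables given $K$, or the points of a Poisson process of intensity $\alpha w^{-1}e^{-w}$. Call this the *reference law*. Relative to it, and given $K$ in the finite case, the posterior density is proportional to

$$W^nL(\theta)=\prod_if_i,\qquad f_i=\sum_jw_j\,p(x_i|\phi_j)\psi_j(c_i). \tag{5}$$

In a finite mixture, call every component *marked*. In the Dirichlet process, mark the components independently with probabilities $1-e^{-n^2w_j}$. From now on $K$ is the number of marked components. Their $n\times K$ responsibility matrix $G$ and the unmarked remainder are

$$G_{ij}=w_j\,p(x_i|\phi_j)\psi_j(c_i)/f_i,\qquad G_{i0}=1-\sum_{j=1}^KG_{ij}.$$

Let $Q$ be the law of all these variables when $\theta$ is drawn from the standard posterior, and $Q_0$ their law when $\theta$ is drawn from the prior. Then $dQ/dQ_0=L/Z$. We have

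$$Q(T>K)\le\frac1n,\qquad Q\Big(\sum_iG_{i0}>\frac12\Big)\le\frac2n,\qquad Q_0(K=k)\le n^Ce^{-k/C}. \tag{6}$$

For finite mixtures this is immediate. For the Dirichlet process, condition on the allocations. By conjugacy [15], the occupied weights are independent Gamma$(n_j,1)$ variables, where $n_j$ are the cluster sizes. The other weights form the reference Poisson process. Observation $i$ is therefore allocated to an unmarked component with probability $\mathrm E_QG_{i0}\le n^{-2}$, which gives the first two bounds.

The same description applies under $Q_0$, with allocations drawn from the prior. There $K$ is at most the number of clusters plus an independent Poisson variable of mean $\alpha\log(1+n^2)$. The number of clusters is a sum of independent Bernoulli variables with total mean at most $C\log n$. Hence $\mathrm E_{Q_0}e^K\le n^C$, which gives the third bound.

We need three propositions. The first extends the usual comparison between a Bayesian average and the best fixed weights [17].

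**Proposition 2.3** *Let $L^*(\zeta_1,\dots,\zeta_k)$ be the likelihood maximized over the weights of the given components.*

*(i) If $\zeta_1,\dots,\zeta_k$ are drawn from their prior, then $\mathrm EL^*\le n^{Ck}Z$.*

*(ii) If $\theta$ has at most $k$ components, then $L(\theta)\le e^{C\Lambda k}Z$. With $k=n$, this bound holds for every $\theta$.*

*(iii) For each $i$, $\mathrm E[1/q_i\,|\,D]\le e^{C\Lambda}$.*

**Proof** See Appendix A.1.

**Proposition 2.4** *Let a mixture with $k$ components have positive likelihood and responsibility matrix $G$, and let $s\ge1$. The weights can be changed so that at most $k/s+Cs(r(G)+1)$ of them are nonzero, while the log-likelihood falls by at most $Cs(r(G)+1)\log n$.*

**Proof** See Appendix A.2. The argument is a form of iterated rounding, as in [18, 19].

**Proposition 2.5** $\mathrm E_Q\,r(G)\le C\,S(D)$.

**Proof** See Appendix A.3.

**Proof of Theorem 2.2** Let $\mathcal E$ be the event $\sum_iG_{i0}\le1/2$. On $\mathcal E$, delete the unmarked components and renormalize, obtaining $\theta'$. Since $\prod_i(1-G_{i0})\ge1/2$, we have $L(\theta)\le2L(\theta')$. The responsibility matrix $G'$ of $\theta'$ comes from multiplying the rows of $G$ by numbers in $[1,2]$. By (4), $r(G')\le4r(G)$.

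For a small constant $\delta>0$, define

$$\mathcal A_k=\mathcal E\cap\{K=k,\ \ r(G')+1\le\delta k/\log^2n\}.$$

On this event apply Proposition 2.4 with $s=\delta^{-1/2}\log n$. It leaves at most $k'=\lfloor C\sqrt\delta\,k/\log n\rfloor$ components, and gives

$$L(\theta)\le2e^{C\sqrt\delta\,k}\sum_{J\subseteq\{1,\dots,k\},\ |J|=k'}L^*\big((\zeta_j)_{j\in J}\big).$$

Under $Q_0$, the marked components given $K=k$ are i.i.d. from their prior. Proposition 2.3(i) thus yields

$$Q(\mathcal A_k)=Z^{-1}\mathrm E_{Q_0}[L\,1_{\mathcal A_k}]\le2\,Q_0(K=k)\,e^{C\sqrt\delta\,k}\binom k{k'}n^{Ck'}.$$

The last three factors have product at most $e^{h(\delta)k}$, where $h(\delta)\to0$ as $\delta\to0$, uniformly in $n$ and $k$. By (6), all sufficiently small $\delta$ give $Q(\mathcal A_k)\le n^Ce^{-k/C}$, with $C$ independent of $\delta$. Moreover, $\mathcal A_k$ is empty unless $k\ge\delta^{-1}\log^2n$. We can therefore fix $\delta$ so that $\sum_kQ(\mathcal A_k)\le1/n$.

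Consequently, outside an event of $Q$-probability $4/n$,

$$L(\theta)\le2L(\theta')\qquad\text{and}\qquad T\le K\le C(r(G)+1)\log^2n.$$

There, Proposition 2.3(ii) gives $\log(L/Z)\le\log2+C\Lambda K$. On the exceptional event we use $T\le n$ and $\log(L/Z)\le C\Lambda n$. Since $I(D)=\mathrm E_Q\log(L/Z)$, taking expectations and applying Proposition 2.5 proves (3). □

### 2.4 From Uncertainty to Risk

We now prove Theorem 2.1. Put

$$Y(\theta)=\prod_i\frac{q_i(\theta)}{\eta_i(c_i)},\qquad F_A=-\mathrm E\log\int Y^Ad\Pi\qquad(0<A\le1).$$

Apply Jensen's inequality first under $\Pi_A(\cdot|D)$ and then over the labels. For any $g\geq0$ that does not depend on the labels, this gives

$$\mathrm E\int g\,d\Pi_A(\cdot|D)\le F_A+\log\int e^{g}\,\mathrm E[Y^A]\,d\Pi. \tag{7}$$

We also use the variational inequality

$$\int g\,d\Pi(\cdot|D)\le I(D)+\log\int e^g\,d\Pi, \tag{8}$$

in which $g$ may depend on the labels.

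**Step 1: $F_A\le CB$.** In the definition of $S(D)$, choose $\lambda$ to be the log-odds of $\eta_i(c_i)\in[\epsilon,1-\epsilon]$. Then

$$\min\{1,(\ell_i-\lambda)^2\}\le C(q_i-\eta_i(c_i))^2.$$

Together with Theorem 2.2, this gives

$$\mathrm ES(D)\le CR,\qquad \mathrm EI(D)\le CB. \tag{9}$$

Let $\xi_i=\log(\eta_i(c_i)/\max\{q_i,\epsilon/2\})$ and $e_i=\|p(\cdot|x_i,\theta)-\eta_i\|_2^2$. For fixed $\theta$, we claim that $\mathrm Ee^{\xi_i}\le1+Ce_i$. If all class probabilities at $x_i$ are at least $\epsilon/2$, the expectation is one plus a $\chi^2$-divergence, which is at most $2e_i/\epsilon$. Otherwise the expectation is at most $2/\epsilon$, while $e_i\ge\epsilon^2/4$.

Apply (8) to $g=\sum_i\xi_i-Ce$ and average over the labels. Since $\mathrm Ee^g\le1$,

$$\mathrm E\int\sum_i\xi_i\,d\Pi(\cdot|D)\le\mathrm EI(D)+CR. \tag{10}$$

For any $M>0$, the part removed by the truncation satisfies

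$$\log\frac{\eta_i(c_i)}{q_i}-\xi_i\le M\,1\{q_i<\epsilon/2\}+\frac{e^{-M}}{q_i}\le CMe_i+\frac{e^{-M}}{q_i}.$$

By Proposition 2.3(iii), we can take $M=C\Lambda$ so that the last term has posterior mean at most $1/n$. Summing over $i$ and using (9) and (10), we get

$$\mathrm E\int(-\log Y)\,d\Pi(\cdot|D)\le CB.$$

Now (8) with $g=A\log Y$ gives $F_A\le CB$.

**Step 2: parts (a) and (b).** The chain rule gives $R_{\rm seq}=F_1$, which proves (a). For (b), the refined Young inequality

$$(1-A)u+Av-u^{1-A}v^A\ge\min\{A,1-A\}(\sqrt u-\sqrt v)^2$$

implies $\mathrm EY^A\le\exp(-\min\{A,1-A\}\,e/4)$. By (7),

$$R_A\le4F_A/\min\{A,1-A\}. \tag{11}$$

**Step 3: part (c).** Since $\mathrm EY=1$, inequality (7) with $g=K/(2b)$ gives

$$\mathrm E\int K\,d\Pi_1(\cdot|D)\le C(F_1+1).$$

Index by $a$ all cells in the definition of $\Gamma$, and let $k_a$ be the number of components in cell $a$. Then $\sum_ae^{-2\Gamma k_a}\le1$. Define

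$$u_{ai}(c)=\sup_{\theta\in a}p(c|x_i,\theta),\qquad Y_a=\prod_i\frac{u_{ai}(c_i)}{\eta_i(c_i)},\qquad \bar e_a=\sup_{\theta\in a}e(\theta).$$

For each $\theta\in a$,

$$\sum_c\sqrt{\eta_i(c)u_{ai}(c)}\le1+\frac m{2n}-\frac18\|\eta_i-u_{ai}\|_2^2\le1+\frac mn-\frac{e_i(\theta)}8.$$

Hence $\mathrm E\sqrt{Y_a}\le e^{m-\bar e_a/8}$. The posterior mass $P_a=\Pi_1(a|D)$ satisfies $P_a\le\sqrt{P_a}\le(Y_a/\int Y\,d\Pi)^{1/2}$. By Jensen's inequality,

$$\sum_aP_a\Big(\frac{\bar e_a}8-2\Gamma k_a\Big)\le\log\sum_a\sqrt{Y_a}\,e^{\bar e_a/8-2\Gamma k_a}-\frac12\log\int Y\,d\Pi.$$

The expectation of the right side is at most $m+F_1/2$. Therefore

$$R_1\le C\,\Gamma(F_1+1), \tag{12}$$

and Step 1 completes the proof. □

## 3 Practice

### 3.1 The complexity of one component

**Example: Mixture of Unigrams.** Suppose that the documents contain $N$ words in total from a vocabulary of size $V$, and let $H$ be uniform on the open simplex. Consider a set of documents with word counts $N_v$ and total length $N'$. Omitting factors that cancel in (2), its marginal likelihood is

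$$\binom{N'+V-1}{V-1}^{-1}\frac{\prod_vN_v!}{N'!}.$$

Its maximal likelihood is at most $\prod_vN_v!/N'!$. Thus $\Lambda\le\log n+(V-1)\log(N+1)$.

To bound $\Gamma$, partition the $k$-component mixtures by the integers $\lceil np(c|x_i,\theta)\rceil$. These are determined by the signs of at most $mn(n+1)$ polynomials of degree at most $N+1$. The variables are the $k(V+m)$ numbers $\phi_{jv}$ and $\pi_j\psi_j(c)$. A family of $M$ polynomials of degree at most $d$ in $v$ variables has at most $(CdM)^v$ sign patterns [20]. We may therefore take $\Gamma=CV\log(nN)$.

**Example: Smooth Families.** Let $H$ be uniform on $[0,1]^d$, and let each $\log p(x_i|\phi)$ be $M$-Lipschitz in the maximum norm, with $M\ge1$. Integrating over a cube of side $1/(nM)$ containing the maximizer gives $\Lambda\le Cd\log(nM)$.

To bound $\Gamma$, round each $\phi_j$ to a grid of mesh $1/(CnM)$. Then count sign patterns as above, using thresholds spaced by $1/(Cn)$. The polynomials are now linear in $\pi_j\psi_j(c)$, so we may take $\Gamma=Cd\log(nM)$. This covers Gaussian components, with uniform priors on polynomially bounded ranges of means and log-variances, when the covariates, variances and inverse variances are polynomially bounded in $n$.

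**Shared parameters.** Suppose that the component family also depends on a common parameter $\sigma$, such as a bandwidth, and let $\Lambda$ bound (2) for all $\sigma$. Apply Theorem 2.2 and Proposition 2.3(iii) conditionally on $\sigma$. By the chain rule for relative entropy, parts (a) and (b) of Theorem 2.1 hold after adding $\mathrm E\,\mathrm{KL}(\Pi(d\sigma|D)\|\Pi(d\sigma))$ to $B$. For a uniform prior on $M$ values, this term is at most $\log M$.

### 3.2 Predictions

Inequalities (3) and (8) give, for every label sequence,

$$-\sum_i\log\hat p_i(c_i)\le\mathrm E\Big[-\sum_i\log q_i\,\Big|\,D\Big]+C\Lambda(S(D)+1)\log^2n. \tag{13}$$

The left side is the loss of the discriminative predictor on labels it has not yet seen. The first term on the right is the training loss of the standard posterior. Its coefficient is one, and no noise assumption is needed. Thus (13) can be informative even when an incorrect model makes $R$ proportional to $n$.

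If the pairs $(x_i,c_i)$ are i.i.d., Theorem 2.1 applies conditionally on the covariates. The mean of $R_{\rm seq}/n$ is then the expected conditional Kullback–Leibler cost of [1] on new data, averaged over the training sizes $0,\dots,n-1$.

The benchmark $R$ concerns samples from the standard posterior. For its averaged prediction we obtain a weaker comparison. Let

$$\hat R=\mathrm E\sum_i\big\|\,\mathrm E[p(\cdot|x_i,\theta)\,|\,D]-\eta_i\big\|_2^2.$$

**Proposition 3.1** *Under the assumptions of Theorem 2.1, $R/n\le C(\hat R/n)^{1/2}$.*

**Proof** See Appendix A.4.

If $\Lambda$ and $\Gamma$ are polylogarithmic, a rate $n^{-a}$ for the averaged standard prediction, with $a\le1$, therefore implies a rate $n^{-a/2}$ up to logarithms in each part of Theorem 2.1.

## 4 Toy examples

The first example shows that the factor $\Lambda$ in Theorem 2.1(b) is needed. The second shows that the two posteriors cannot exchange roles.

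**Proposition 4.1** *Consider finite mixtures with two classes, hard labels and even $n$. There is a constant $C_0$ for which the following hold, with $\epsilon=1/4$.*

*(i) For each $\lambda\in[C_0\log n,\sqrt n]$ there is a problem with $\Lambda\le2\lambda$ and $R\le C$, but $R_A\ge\lambda/C$ for all $A\in(0,1]$.*

*(ii) There is a problem with $\Lambda\le2\log n$ and $R\ge n/(C\log^2n)-1$, but $R_A=O(\log^2n)$ for each fixed $A\in(0,1]$.*

**Proof** (i) Let $x,\phi\in\{0,1\}$ and $H(1)=e^{-\lambda}$. Let $p(x|\phi)$ equal $1-\tau$ if $x=\phi$ and $\tau$ otherwise. Then $\Lambda\le\lambda+\log n$. Each covariate value occurs $n/2$ times. The true probabilities of class 1 at the two values are $1/2\pm\delta$, where $n\delta^2=\lambda/C_1$ and $C_1$ is a large constant.

Every mixture in this family has the same likelihood as one with at most four components. Proposition 2.3(ii) gives $\Pi(K=k|D)\le be^{C\lambda-k/b}$. Hence $\mathrm E[K^2|D]\le C\lambda^2\le Cn$, uniformly in $\tau$.

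Now let $\tau\to0$. Let $K_{xc}$ count the components, and $n_{xc}$ the observations, of type $(x,c)$. Given the components, the limiting posterior law of $p(1|x,\theta)$ is

$$\text{Beta}(\gamma K_{x1}+n_{x1},\ \gamma K_{x2}+n_{x2}),$$

interpreted as a point mass if a parameter vanishes. Its variance is at most $1/n$, and its mean is within $2\gamma K/n$ of the empirical frequency. So the limit of $R$ is at most $C(1+\mathrm EK^2/n)\le C$. By dominated convergence, $R\le C$ for some $\tau>0$.

For the discriminative posterior, consider two components with $\phi=0$, opposite labels, and weights within $1/(4\sqrt n)$ of $1/2$. These parameters have prior mass at least $n^{-C}$. Restricting the integral in $F_A$ to them gives $F_A\le C(n\delta^2+\log n)$.

Let $\mathcal B$ be the event that some $\phi_j=1$. Then $\Pi(\mathcal B)\le Ce^{-\lambda}$. Since $\mathrm EY^A\le1$, inequality (7) with $g=\lambda1_{\mathcal B}$ gives

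$$\lambda\,\mathrm E\Pi_A(\mathcal B|D)\le F_A+C\le\lambda/2$$

when $C_0$ and $C_1$ are large. Outside $\mathcal B$, the class probabilities do not depend on $x$, so $e(\theta)\ge2n\delta^2$. Hence $R_A\ge\lambda/C_1$.

(ii) Take $x_i=i$, $\eta_i=(1/2,1/2)$ and $H$ uniform on $\{1,\dots,n\}$. Let $p(x|\phi)$ equal $1-\tau$ if $x=\phi$ and $\tau/(n-1)$ otherwise. For small $\tau$ we have $\mathrm E[T|D]\ge n/2$ for all label sequences. The lower bound on $R$ follows from (3) and (9).

Two components with the same $\phi$, opposite labels and nearly equal weights give $F_A\le C\log n$ as in (i). Counting sign patterns as in Section 3.1 allows $\Gamma=C\log n$. Now apply (11) and (12). □

## 5 Discussion

The discriminative posterior was introduced as protection against an incorrect model. For mixtures of unknown size with noisy labels, Theorem 2.1 bounds the price of that protection on every problem, including those where the model is correct. The standard posterior can learn many components from the covariates, but by Theorem 2.2 it cannot keep them without a nearly proportional amount of label uncertainty. The first inequality in (3) makes the observation of [9] quantitative for categorical responses and arbitrary components.

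The comparison uses the error of the standard posterior at the observed covariates, and it does not cover additional unlabeled data. We do not know whether the factor $\log^2n$, the factor $\Gamma$ for $A=1$, or the square root in Proposition 3.1 can be removed from the resulting comparisons.

## References

[1] K. Puolamäki, J. Salojärvi, E. Savia, and S. Kaski. Discriminative MCMC. Publications in Computer and Information Science, Report E1, Helsinki University of Technology, 2006.

[2] P. Grünwald, P. Kontkanen, P. Myllymäki, T. Roos, H. Tirri, and H. Wettig. Supervised posterior distributions. Seventh Valencia International Meeting on Bayesian Statistics, 2002.

[3] J. Salojärvi, K. Puolamäki, E. Savia, and S. Kaski. Inference with discriminative posterior. arXiv:0807.3470, 2008.

[4] B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. *Journal of the American Statistical Association*, 70:892–898, 1975.

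[5] P. Liang and M. I. Jordan. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. In *Proceedings of ICML*, 2008.

[6] A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. In *Advances in Neural Information Processing Systems 14*, 2002.

[7] C. Zheng, G. Wu, F. Bao, Y. Cao, C. Li, and J. Zhu. Revisiting discriminative vs. generative classifiers: theory and implications. arXiv:2302.02334, 2023.

[8] P. Müller, A. Erkanli, and M. West. Bayesian curve fitting using multivariate normal mixtures. *Biometrika*, 83:67–79, 1996.

[9] S. Wade, D. B. Dunson, S. Petrone, and L. Trippa. Improving prediction from Dirichlet process mixtures via enrichment. *Journal of Machine Learning Research*, 15:1041–1071, 2014.

[10] S. Wade, V. Inácio, and S. Petrone. Bayesian dependent mixture models: a predictive comparison and survey. arXiv:2307.16298, 2023.

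[11] A. Norets and D. Pati. Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, 33:980–1012, 2017.

[12] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054, 1991.

[13] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210, 2006.

[14] J. W. Miller and M. T. Harrison. Mixture models with a prior on the number of components. *Journal of the American Statistical Association*, 113:340–356, 2018.

[15] T. S. Ferguson. A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1:209–230, 1973.

[16] S. Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 11:3571–3594, 2010.

[17] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42:348–363, 1996.

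[18] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[19] N. Bansal. On a generalization of iterated and randomized rounding. In *Proceedings of STOC*, 2019.

[20] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316:573–577, 1993.

[21] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[22] C. Borell. Complements of Lyapunov's inequality. *Mathematische Annalen*, 205:323–331, 1973.

[23] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

## A Appendix: Proofs

### A.1 The evidence competes with every small mixture

**Proof of Proposition 2.3** Write $(a)_N$ for the rising factorial. Let $\mathcal P$ be a partition of the observations into $t$ blocks of sizes $n_1,\dots,n_t$. Its prior probabilities under the Dirichlet process and the finite mixture are, respectively [14],

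$$\frac{\alpha^t\prod_j(n_j-1)!}{(\alpha)_n}\qquad\text{and}\qquad\sum_{K\ge t}\rho(K)\frac{K!}{(K-t)!}\frac{\prod_j(\gamma)_{n_j}}{(\gamma K)_n}. \tag{14}$$

For fixed $a>0$ and $N\le n$, we have $n^{-C}\le(a)_N/N!\le n^C$. Also, $(\gamma t)_n/n!\le(en)^{\gamma t}$ and $\rho(t)\ge n^{-Ct}$. Keeping only $K=t$ in the sum, we obtain for both priors

$$\Pi(\mathcal P)\ge n^{-Ct}\frac{\prod_jn_j!}{n!}\ge n^{-Ct}\prod_j\pi_j^{n_j}. \tag{15}$$

The last inequality holds for any nonnegative weights with sum at most one, because multinomial probabilities are at most one.

Let $z(\mathcal P)$ be the product of the single-component marginal likelihoods of the blocks. Then $Z=\sum_{\mathcal P}\Pi(\mathcal P)z(\mathcal P)$.

(i) Expand the likelihood over the allocations $\{1,\dots,n\}\to\{1,\dots,k\}$, and bound each product of weights by (15). The resulting bound does not depend on the weights, so it bounds $L^*$. Integrating over the components turns the remaining factor of each term into $z(\mathcal P)$.

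A partition with $t\le\min\{k,n\}$ blocks arises from at most $k^t\le n^{Ck}$ allocations. For $k>n$, this uses $k^n\le n^ne^k$. Hence $\mathrm EL^*\le n^{Ck}Z$.

(ii) In any block, the likelihood of the labels at a fixed $\psi$ is at most $n^C$ times its prior mean. For soft labels this follows from the factorial bounds above. For hard labels the factor is $m$. With (2), the likelihood of a block at any fixed component is thus at most $e^{C\Lambda}$ times its marginal likelihood. The expansion in (i) now gives the first claim.

For the second claim, put $\bar p_i=\int p(x_i|\phi)H(d\phi)$. Every $\theta$ satisfies $L(\theta)\le e^{n\Lambda}\prod_i\bar p_i$. The partition into singletons gives $Z\ge n^{-Cn}\prod_i\bar p_i$.

(iii) Condition on a partition of the other $n-1$ observations into $t$ blocks. We claim that observation $i$ starts a new block with prior probability at least $n^{-C}$. For the Dirichlet process this probability is $\alpha/(\alpha+n-1)$.

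For a finite mixture, (14) shows that the conditional odds of $K=t+1$ against $K=t$ are

$$\frac{\rho(t+1)}{\rho(t)}(t+1)\frac{(\gamma t)_{n-1}}{(\gamma t+\gamma)_{n-1}}\ge\frac1b\prod_{l=0}^{n-2}\Big(1+\frac\gamma{\gamma+l}\Big)^{-1}\ge n^{-C}.$$

So $K>t$ has conditional probability at least $n^{-C}$. Given such a $K$, a new block has probability $\gamma(K-t)/(\gamma K+n-1)\ge1/(Cn)$. This proves the claim.

It follows that $Z\ge n^{-C}\bar p_iZ_{-i}$, where $Z_{-i}$ is the evidence without observation $i$. Since $p(x_i|\theta)\le e^\Lambda\bar p_i$,

$$\mathrm E[1/q_i\,|\,D]\le e^\Lambda\bar p_i\,Z_{-i}/Z\le e^{C\Lambda}.\qquad\square$$

### A.2 Low effective rank permits pruning

**Proof of Proposition 2.4** Choose a minimizing decomposition $G=G_1+G_2$ in (4). Let $\omega_j$ be $1/k$ plus the squared norm of column $j$ of $G_2$. Consider the polytope of vectors $t\in[0,s]^k$ satisfying

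$$G_1t=G_1\mathbf 1,\qquad\sum_jt_j=k,\qquad\sum_j\pi_jt_j=1,\qquad\sum_i(Gt)_i=n.$$

It contains $\mathbf 1$, since $G\mathbf 1=\mathbf 1$. The equations have rank at most $d=\operatorname{rank}G_1+3$. On this polytope minimize

$$\Phi(t)=\|G_2(t-\mathbf 1)\|^2+2\sum_j\omega_jt_j(s-t_j).$$

Among the minimizers, choose one for which $J=\{j:0<t_j<s\}$ is smallest.

Suppose that $|J|\ge2d$. The vectors supported on $J$ that satisfy the homogeneous equations form a space of dimension at least $|J|/2$. Relative to the squared norm $\sum_j\omega_ju_j^2$, the form $\|G_2u\|^2$ on $\mathbb R^J$ has trace at most $|J|$. The space therefore contains some $u\ne0$ with

$$\|G_2u\|^2\le2\sum_j\omega_ju_j^2.$$

Then $\Phi$ is concave along $u$. It has an interior minimum at $t$, so it is constant on the feasible segment in that direction. An endpoint of the segment is a minimizer with smaller $J$, a contradiction.

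Thus $t$ has at most $k/s+2d$ nonzero coordinates. The vector $y=Gt$ lists the likelihood ratios between the weights $\pi_jt_j$ and the original weights. It satisfies

$$\|y-\mathbf 1\|^2\le\Phi(t)\le\Phi(\mathbf 1)\le M,\qquad M=2s(r(G)+1).$$

The set $\mathcal I=\{i:y_i<1/2\}$ has at most $4M$ elements. Since $\sum_iy_i=n$, we have $\sum_{i\notin\mathcal I}(y_i-1)\ge0$. The inequality $\log y\ge(y-1)-(y-1)^2$ for $y\ge1/2$ then gives

$$\sum_{i\notin\mathcal I}\log y_i\ge-M.$$

For each $i\in\mathcal I$, choose a component whose density at $(x_i,c_i)$ is at least that of the original mixture. Multiply the weights $\pi_jt_j$ by $1-|\mathcal I|/n^2$, and add weight $n^{-2}$ for each choice.

The likelihood ratio is now at least $n^{-2}$ on $\mathcal I$ and at least $(1-1/n)y_i$ elsewhere. The loss in log-likelihood is at most $M+8M\log n+2$. At most $k/s+2d+4M$ components remain. □

### A.3 High effective rank forces uncertain log-odds

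We use three known facts about log-concave functions.

1. Marginals of a log-concave function are log-concave [21].
2. If $h$ is log-concave and integrable on $(0,\infty)$, then $q\mapsto\frac1{q!}\int_0^\infty t^qh(t)\,dt$ is a log-concave sequence on the nonnegative integers [22].
3. A log-concave density on the line with standard deviation $s$ is bounded by $1/s$ [23].

**Proof of Proposition 2.5** Let $G^c$ consist of the rows of $G$ with $c_i=c$. By (4), $r(G)\le\sum_cr(G^c)$. It suffices to prove, for each class $c$ and arbitrary real numbers $\lambda_i$, that

$$\mathrm E_Q\,r(G^c)\le C\sum_{i:c_i=c}\mathrm E_Q\min\{1,(\ell_i-\lambda_i)^2\}. \tag{16}$$

*Step 1: a log-concave conditional law.* Under the reference law and given $K$, the marked weights are i.i.d. and independent of the unmarked part. For the Dirichlet process their density is proportional to

$$w^{-1}e^{-w}(1-e^{-n^2w})=\int_1^{1+n^2}e^{-uw}\,du.$$

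Introduce the rates $u_j$ as latent variables. For both priors, the factor belonging to $w_j$ is then $w_j^{\gamma-1}e^{-u_jw_j}$. Here $u_j=1$ for finite mixtures, and we put $\gamma=1$ for the Dirichlet process.

Condition on $K$, the $\phi_j$, the rates, the unmarked part, and all $w_j\psi_j(c')$ with $c'\ne c$. With hard labels, condition also on the $\psi_j$. The remaining variables are the nonzero numbers $v_j=w_j\psi_j(c)$. If there are none, then $G^c=0$ and there is nothing to prove.

By a change of variables, the reference factor of $v_j$ is

$$h_j(v)=v^{\beta-1}(v+s_j)^{\gamma-m\beta}e^{-u_jv}\quad\text{(soft)},\qquad h_j(v)=v^{\gamma-1}e^{-u_jv}\quad\text{(hard)},$$

where $s_j=\sum_{c'\ne c}w_j\psi_j(c')$. In both cases $|v^2(\log h_j)''(v)|\le a_0$ for a constant $a_0$.

Draw auxiliary variables $U_j$, independent given $v$, from Gamma distributions with shape $a_0+6$ and rate $v_j$. Condition on these as well. By (5), the conditional density of $v$ is

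$$e^{-V(v)}\propto\prod_jv_j^{a_0+6}e^{-U_jv_j}h_j(v_j)\prod_{i:c_i=c}f_i(v).$$

Here $f_i(v)=b_i+a_i^\top v$, with $b_i\ge0$ and $a_{ij}=p(x_i|\phi_j)$. Consequently,

$$6\operatorname{diag}(v_j^{-2})\preceq\nabla^2V\preceq C\operatorname{diag}(v_j^{-2})+\sum_i\frac{a_ia_i^\top}{f_i^2}. \tag{17}$$

For the rest of the proof, sums over $i$ run over class $c$, and expectations are conditional unless marked by $Q$. A bar on $v_j$, $f_i$ or $g$ denotes its conditional mean.

*Step 2: moments.* Let $g=b'+a^\top v$ be one of the $f_i$ or one of the $v_j$. The numbers $a_jv_j/g$ are nonnegative and sum to at most one. Hence $(a^\top u)^2/g^2\le\sum_ju_j^2/v_j^2$ for every vector $u$.

By (17), $e^{-V}/g^6$ is log-concave. By Fact 1, the density of $g$ has the form $t^6h(t)$ with $h$ log-concave. Such an $h$ is bounded near zero, and hence integrable. Fact 2 at the exponents $(2,6,7)$ and $(6,7,10)$ gives

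$$\mathrm E(\bar g/g)^4\le C,\qquad\mathrm E(g/\bar g)^4\le C. \tag{18}$$

Let $\bar G$ be the matrix with entries $a_{ij}\bar v_j/\bar f_i$. Apart from zero columns,

$$G^c=\operatorname{diag}(\bar f_i/f_i)\ \bar G\ \operatorname{diag}(v_j/\bar v_j).$$

Apply these diagonal factors to a minimizing decomposition of $\bar G$ in (4). The rank of the first part is unchanged. By (18) and Cauchy–Schwarz, the expected squared norm of the second part grows by at most a constant factor. Thus

$$\mathrm E\,r(G^c)\le C\,r(\bar G). \tag{19}$$

*Step 3: variances.* The density $e^{-V}$ decays exponentially at infinity and vanishes to order at least six at each coordinate hyperplane. Integration by parts therefore gives

$$\mathrm E[(v-\bar v)\nabla V^\top]=\mathrm{Id},\qquad\mathrm E[\nabla V\nabla V^\top]=\mathrm E\nabla^2V.$$

These identities imply the Cramér–Rao inequality $\operatorname{Cov}(v)\succeq(\mathrm E\nabla^2V)^{-1}$. Using (17) and (18), we obtain

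$$\sum_i\frac{\operatorname{Var}f_i}{\bar f_i^2}\ge\frac1C\operatorname{tr}\left[\bar G(\mathrm{Id}+\bar G^\top\bar G)^{-1}\bar G^\top\right]\ge\frac{r(\bar G)}{2C}. \tag{20}$$

*Step 4: log-odds.* The unnormalized density of the other classes at $x_i$ is fixed by the conditioning. If it is zero, then $\ell_i=+\infty$ and the truncated square in (16) equals one. Otherwise $\ell_i-\lambda_i=\log f_i-\lambda_i'$ for a fixed number $\lambda_i'$.

Put $s^2=\operatorname{Var}f_i/\bar f_i^2$, which is at most $C$ by (18). By Fact 3, the density of $f_i/\bar f_i$ is at most $1/s$. The conditions $|\log f_i-\lambda_i'|\le s/32$ and $f_i\le4\bar f_i$ confine $f_i/\bar f_i$ to an interval of length at most $s/4$. Also, $f_i>4\bar f_i$ has probability at most $1/4$.

So $|\ell_i-\lambda_i|>s/32$ with probability at least $1/2$. In both cases,

$$\frac{\operatorname{Var}f_i}{\bar f_i^2}\le C\,\mathrm E\min\{1,(\ell_i-\lambda_i)^2\}. \tag{21}$$

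Combining (19)–(21) and averaging over the conditioning variables proves (16). □

### A.4 Accurate averaged predictions force a concentrated posterior

**Proof of Proposition 3.1** Fix $i$ and all labels except $c_i$, and write $a=p(\cdot|x_i,\theta)$. Let $\mathrm E^-$ denote the standard posterior expectation when $x_i$ is observed without its label. Let $\mathrm E^c$ denote the expectation when that label is $c$. With $\mu=\mathrm E^-a$, Bayes' rule reads

$$\mathrm E^cg=\mathrm E^-[a(c)g]/\mu(c).$$

Put $\delta_i=\max_c\|\mathrm E^ca-\eta_i\|_\infty$. Since $\mu=\sum_c\mu(c)\mathrm E^ca$, we have $\|\mu-\eta_i\|_\infty\le\delta_i$. Therefore

$$\operatorname{Var}^-a(c)=\mu(c)\big(\mathrm E^ca(c)-\mu(c)\big)\le2\delta_i,$$

and so $\mathrm E^-\|a-\eta_i\|_2^2\le C\delta_i$.

If $\delta_i\le\epsilon/2$, then $\mu(c)\ge\epsilon/2$, and hence $\mathrm E^c\|a-\eta_i\|_2^2\le C\delta_i$ for every $c$. If $\delta_i>\epsilon/2$, the same bound is trivial. Thus $R\le C\sum_i\mathrm E\delta_i$.

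Finally, $\delta_i^2\le\epsilon^{-1}\sum_c\eta_i(c)\|\mathrm E^ca-\eta_i\|_2^2$. Averaging over the other labels and summing gives $\sum_i\mathrm E\delta_i^2\le\hat R/\epsilon$. By Cauchy–Schwarz, $R\le C\sqrt{n\hat R}$. □
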